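# A Short Proof of the Regret Bounds for Satisficing in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Michel, Hajiabolhassan and Ortner (2023) showed that their algorithm Sat-UCB has constant satisficing regret if some arm exceeds the satisfaction level, and logarithmic regret otherwise. We derive both statements, with smaller constants, from one count: the number of sample sizes at which the index of an arm lies on the wrong side of a fixed level. The expected count is read off from the moments of a single exponential random variable. The proof is self-contained and, unlike the original, does not import the analysis of UCB. As a by-product, we obtain constant satisficing regret for the variant Sat-UCB⁺, which was left open in that paper.

## 1 Introduction

A learner who insists on the best action can never stop testing the alternatives. A learner who only needs an action that is good enough may be able to stop. Michel et al. (2023) made this precise for multi-armed bandits with a given satisfaction level $S$. Their main result concerns an algorithm, Sat-UCB, which is not told whether $S$ can be reached. If some arm has mean above $S$, its total loss with respect to $S$ is bounded independently of the horizon. If not, it has the usual logarithmic regret.

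The two halves of this result were proved separately, the second by reduction to a textbook analysis of UCB. Here we obtain them together, using two observations.

First, the empirical mean of an arm is its UCB index with the clock set to 1. Hence one estimate on indices covers all phases of the algorithm.

Second, the error of an empirical mean is stochastically dominated by a confidence radius whose logarithm is replaced by an exponential random variable. Error and radius then depend on the sample size $n$ in the same way, and the estimate follows by solving for $n$.

### 1.1 Setting

There are $K\ge 2$ arms. The $n$-th play of arm $j$ returns $X_{j,n}$, where all these variables are independent and those of arm $j$ have a common distribution with mean $\mu_j$. We write $\hat\mu_{j,n}$ for the average of $X_{j,1},\dots,X_{j,n}$.

Rewards are sub-Gaussian with unit scale, that is, $\mathbb E\,e^{\lambda(X_{j,n}-\mu_j)}\le e^{\lambda^2/2}$ for all real $\lambda$. Markov's inequality with $\lambda=\pm u$ gives, for either sign,

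$$
\mathbb P\big(\pm(\hat\mu_{j,n}-\mu_j)\ge u\big)\le e^{-nu^2}e^{nu^2/2}=e^{-nu^2/2}\qquad(u\ge0).\tag{1}
$$

This is the normalization under which Michel et al. prove their bounds. Our proof of their result uses the distributions only through (1).

Let $A_t$ be the arm played at step $t$, and let $n_j(t)$ count the plays of $j$ in the first $t$ steps. Fix an arm $*$ of maximal mean and put $\Delta_j=\mu_*-\mu_j$ and $\Delta_j^S=S-\mu_j$. The *regret* and the *$S$-regret* are

$$
\begin{aligned}
R_T&:=\sum_{t=1}^T\big(\mu_*-\mathbb E\mu_{A_t}\big)=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E\,n_i(T),\\
R_T^S&:=\sum_{t=1}^T\big(S-\mathbb E\mu_{A_t}\big)_+\le\sum_{i:\Delta_i^S>0}\Delta_i^S\,\mathbb E\,n_i(T),
\end{aligned}\tag{2}
$$

where $y_+=\max\{y,0\}$ and the inequality is Jensen's. The case $\mu_*>S$ is called *realizable*.

### 1.2 Related Work

Satisficing objectives for bandits were studied by Reverdy et al. (2017). Bubeck et al. (2013) and Garivier et al. (2019) obtain bounded regret from prior information on the optimal mean, and Hüyük & Tekin (2021) obtain bounded satisficing regret when satisficing arms exist.

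Among later work, Feng et al. (2025) treat general arm sets with a different algorithm, which is built on a regret-minimizing oracle and has different bounds. Zhang et al. (2026) consider changing means. Rouyer et al. (2026), of which we have seen only a summary, return to the $K$-armed problem. The only earlier proof that we know of the Sat-UCB bounds below is the original one.

We keep two ideas from that proof. Charging the random plays of a bad arm to plays of the optimal arm is due to Bubeck et al. (2013). Comparing indices with a fixed level $\mu_*-\varepsilon$ is standard for UCB, see Theorem 8.1 of Lattimore & Szepesvári (2020).

Our Lemma 1 also has a precedent. For Gaussian rewards, Han et al. (2024, Lemma A.1) bound a boundary-crossing probability by a truncated second moment of a normal variable; see also Ren & Zhang (2024). In Lemma 1 an exponential variable plays the corresponding role for all sub-Gaussian rewards.

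## 2 The General Case

### 2.1 Algorithm Sat-UCB

Let $f(s)=1+s\log^2 s$. Define the index of arm $j$ for sample size $n\ge1$ and clock value $s\ge1$ as

$$
U_j(n,s):=\hat\mu_{j,n}+\sqrt{\frac{2\log f(s)}{n}} .
$$

It increases with $s$. Since $f(1)=1$, both statistics that the algorithm uses at step $t$ are indices:

$$
\hat\mu_j(t):=U_j\big(n_j(t-1),1\big),\qquad \mathrm{UCB}_j(t):=U_j\big(n_j(t-1),t\big).
$$

---

**Algorithm 1**: Sat-UCB (Michel et al., 2023)

In the first $K$ steps, play every arm once. At each step $t>K$, follow the first rule that applies.

- **(a)** If some arm has $\hat\mu_j(t)\ge S$, play any such arm.
- **(b)** If some arm has $\mathrm{UCB}_j(t)\ge S$, draw one of these arms uniformly at random and play it.
- **(c)** Play an arm maximizing $\mathrm{UCB}_j(t)$.

---

### 2.2 Regret Bounds

The following are Theorems 2 and 3 of Michel et al. (2023), with their constants 7 and 5 lowered to 5 and 3.

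**Theorem 1.** *Let $\mu_*>S$. For every $T\ge1$, the $S$-regret of Sat-UCB is bounded as*

$$
R_T^S\le\sum_{i:\Delta_i^S>0}\left(\Delta_i^S+\frac{2}{\Delta_i^S}+\frac{5\Delta_i^S}{|\Delta_*^S|^2}\right).
$$

**Theorem 2.** *Let $\mu_*\le S$. For every $T\ge1$, the regret of Sat-UCB is bounded as*

$$
R_T\le\sum_{i:\Delta_i>0}\ \inf_{\varepsilon\in(0,\Delta_i)}\Delta_i\left(1+\frac{3}{\varepsilon^2}+\frac{2\big(\log f(T)+\sqrt{\pi\log f(T)}+1\big)}{(\Delta_i-\varepsilon)^2}\right).\tag{3}
$$

*Moreover, with an absolute constant $C$,*

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}
\qquad\text{and}\qquad
R_T\le C\sum_{i:\Delta_i>0}\left(\Delta_i+\frac{\log T}{\Delta_i}\right).\tag{4}
$$

**Discussion** The original argument uses a different decomposition of $\{A_t=i\}$ for each theorem and needs five estimates of sums of probabilities. Three are eqs. 7–9 of Michel et al. The other two are taken from the proof of Theorem 8.1 of Lattimore & Szepesvári (2020). One of these is their Lemma 8.2, which splits a series, compares its tail with an integral and evaluates that integral by substitution. The original constants also require $\sum_{t\ge1}1/f(t)\le 5/2$, which holds only narrowly.

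Below, one decomposition serves both theorems, and Lemma 1 replaces all five estimates. No series has to be evaluated numerically. The proof also explains the last numerator in (3): it is $2\,\mathbb E(\sqrt Y+\sqrt{\log f(T)})^2$ for a standard exponential $Y$.

### 2.3 Proofs

Fix a suboptimal arm $i$ and a number $\varepsilon\in(0,\Delta_i)$. The level $x:=\mu_*-\varepsilon$ lies between $\mu_i$ and $\mu_*$. For each clock value $s$, count the sample sizes at which the index of $i$ is too high, and those at which the index of $*$ is too low:

$$
H_s:=\#\{n\ge1: U_i(n,s)\ge x\},\qquad L_s:=\#\{n\ge1: U_*(n,s)<x\}.
$$

These counts depend on the rewards only, not on the algorithm.

**Lemma 1.** *For every $s\ge 1$, with $a=\log f(s)$,*

$$
\mathbb E H_s\le\frac{2\,(a+\sqrt{\pi a}+1)}{(\Delta_i-\varepsilon)^2},\qquad 
\mathbb E L_s\le\frac{2}{\varepsilon^2 f(s)} .
$$

*Proof.* Let $Y$ be exponential with mean 1. Then (1) reads

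$$
\mathbb P\big(\pm(\hat\mu_{j,n}-\mu_j)\ge u\big)\le\mathbb P\big(\sqrt{2Y/n}\ge u\big).
$$

In this form it also holds for $u<0$, where the right side is 1. Hence

$$
\begin{aligned}
\mathbb P\big(U_i(n,s)\ge x\big)&\le\mathbb P\Big(\sqrt{\tfrac{2Y}{n}}+\sqrt{\tfrac{2a}{n}}\ge\Delta_i-\varepsilon\Big)=\mathbb P\Big(n\le\tfrac{2(\sqrt Y+\sqrt a)^2}{(\Delta_i-\varepsilon)^2}\Big),\\
\mathbb P\big(U_*(n,s)<x\big)&\le\mathbb P\Big(\sqrt{\tfrac{2Y}{n}}\ge\varepsilon+\sqrt{\tfrac{2a}{n}}\Big)\le\mathbb P\Big(n\le\tfrac{2(Y-a)_+}{\varepsilon^2}\Big),
\end{aligned}
$$

where in the last step we squared and dropped the cross term. Sum over $n$, using $\sum_{n\ge1}\mathbb P(n\le V)=\mathbb E\lfloor V\rfloor\le\mathbb EV$ for $V\ge0$. The claims follow from $\mathbb E\sqrt Y=\Gamma(3/2)=\sqrt\pi/2$ and $\mathbb E(Y-a)_+=e^{-a}$. $\square$

Call a step $t$ with $K<t\le T$ *optimistic* if $\mathrm{UCB}_*(t)\ge x$. Every other step in this range has $L_t\ge1$ and $t\ge3$. So the expected number of those other steps is at most

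$$
\sum_{t\ge3}\mathbb EL_t\le\frac{2}{\varepsilon^2}\int_2^\infty\frac{du}{u\log^2u}=\frac{2}{\varepsilon^2\log2}\le\frac{3}{\varepsilon^2}.\tag{5}
$$

Let $N$ be the number of plays of $i$ at optimistic steps. Adding the initial play, we obtain

$$
\mathbb E\,n_i(T)\le1+\frac{3}{\varepsilon^2}+\mathbb EN.\tag{6}
$$

It remains to bound $\mathbb EN$. In both cases we use that different plays of an arm are made at different sample sizes.

#### 2.3.1 Proof of Theorem 1

Let $\mu_i<S<\mu_*$ and take $x=S$, so that $\varepsilon=|\Delta_*^S|$ and $\Delta_i-\varepsilon=\Delta_i^S$. At an optimistic step $\mathrm{UCB}_*(t)\ge S$, so rule (c) is not reached.

Rule (a) plays $i$ only when $\hat\mu_i(t)\ge S$, hence at most $H_1$ times.

Rule (b) plays $*$ only when $\hat\mu_*(t)<S$, hence at most $L_1$ times. Let $G_t$ be the event that step $t$ is optimistic and follows rule (b). This event is determined before the draw, and on it $*$ is among the candidates. Therefore

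$$
\sum_t\mathbb P(A_t=i,\,G_t)\le\sum_t\mathbb P(A_t=*,\,G_t)\le\mathbb EL_1 .
$$

By Lemma 1 with $s=1$,

$$
\mathbb EN\le\mathbb EH_1+\mathbb EL_1\le\frac{2}{(\Delta_i^S)^2}+\frac{2}{|\Delta_*^S|^2}.
$$

Inserting this into (6) and (2) proves the theorem. $\square$

#### 2.3.2 Proof of Theorem 2

Now $x\le S$ for every $\varepsilon\in(0,\Delta_i)$. Each of the three rules ensures

$$
\mathrm{UCB}_{A_t}(t)\ge\min\{S,\mathrm{UCB}_*(t)\}.\tag{7}
$$

So if $i$ is played at an optimistic step $t$, then $U_i(n_i(t-1),T)\ge\mathrm{UCB}_i(t)\ge x$. Thus $N\le H_T$, and (3) follows from Lemma 1, (6) and (2).

For the first claim in (4), fix a small $\varepsilon$ in (3) and use $\log f(T)/\log T\to1$; then let $\varepsilon\to0$. The second claim is trivial for $T=1$. For $T\ge2$, take $\varepsilon=\Delta_i/2$ and note that both numerators in (3) are at most an absolute multiple of $\log T$. $\square$

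## 3 Conclusion

The constant bound and the logarithmic bound for Sat-UCB come from the same count at two clock values. In the non-realizable case, the plays of a bad arm at optimistic steps are counted by $H_T$. When $S$ separates that arm from the optimal one, $H_T$ can be replaced by $H_1$, at the additional expected cost $\mathbb EL_1$ for random exploration.

Treating the clock as a free parameter also allows us to analyze the algorithm without random exploration, as shown in Appendix A. The bound there has an additional logarithmic factor in the gaps, and we leave open whether it can be removed.

## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

Q. Feng, T. Ma, and R. Zhu. Satisficing regret minimization in bandits. In *ICLR*, 2025. Extended version: arXiv:2406.06802.

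A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

Q. Han, K. Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Michel, H. Hajiabolhassan, and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. *Transactions on Machine Learning Research*, 2023.

H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.

P. Reverdy, V. Srivastava, and N. E. Leonard. Satisficing in multi-armed bandit problems. *IEEE Transactions on Automatic Control*, 62(8), 2017.

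C. Rouyer et al. Understanding the gaps in satisficing bandits. In *ICML*, 2026.

M. Shinriki, Y. Kono, and T. Takahashi. Satisficing as competitive Bayesian weighting: a minimal model of goal-directed choice under an unattained target. arXiv:2611.07270, 2026.

Y. Zhang, R. Zhu, and Q. Xie. On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514, 2026.

## A Regret Bounds for Sat-UCB⁺

This appendix is not needed for Theorems 1 and 2.

Sat-UCB⁺ omits rule (b), so that it explores by maximizing the index, as in Auer et al. (2002). When some empirical mean reaches $S$, it maximizes a score equal to $\min\{2,\,1+(\hat\mu_j(t)-S)/\beta_j(t)\}$, where $\beta_j(t)=\mathrm{UCB}_j(t)-\hat\mu_j(t)$. This score is at least 1 exactly when $\hat\mu_j(t)\ge S$, so the choice is an instance of rule (a).

Michel et al. (2023) found this variant better in experiments but left its analysis open. Feng et al. (2025) and Shinriki et al. (2026) still describe it as lacking an established guarantee. Since it satisfies (7), Theorem 2 holds for it with the same proof. In the realizable case we have the following.

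**Theorem 3.** *Let $\mu_*>S$, and for $\Delta_i^S>0$ let*

$$
m_i:=\#\big\{m\ge1: 8\log f(m+2)>m(\Delta_i^S)^2\big\}=O\Big(\tfrac{\log(2+1/\Delta_i^S)}{(\Delta_i^S)^2}\Big).
$$

*Then Algorithm 1 without rule (b), and in particular Sat-UCB⁺, satisfies for every $T\ge1$*

$$
R_T^S\le\sum_{i:\Delta_i^S>0}\left((1+m_i)\Delta_i^S+\frac{8}{\Delta_i^S}+\frac{5\Delta_i^S}{|\Delta_*^S|^2}\right).
$$

*Proof.* Let $\mu_i<S$, and take $x=S$ and $\varepsilon=|\Delta_*^S|$. Suppose that $i$ is played at a step $t>K$. Put $m=n_i(t-1)$ and $n=n_*(t-1)$, so that $t\ge m+2$. We claim that one of the following events holds, none of which refers to $t$:

1. $U_i(m,m+2)\ge S$;
2. $L_{m+2}\ge1$;
3. $\hat\mu_{*,k}<S$ for some $k\ge m$.

Under rule (a), the first event holds. Under rule (c), we have $\hat\mu_{*,n}<S$ and $U_i(m,t)\ge U_*(n,t)$. If $n\ge m$, the third event holds. If $n<m$, then $U_i(m,s)-U_*(n,s)$ decreases with $s$. Setting the clock back therefore gives $U_i(m,m+2)\ge U_*(n,m+2)$, which implies the first or the second event.

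Consequently, $\mathbb E\,n_i(T)-1$ is at most the sum over $m\ge1$ of the probabilities of the three events.

For all but $m_i$ values of $m$, the first event implies $\hat\mu_{i,m}\ge\mu_i+\Delta_i^S/2$. By (1), it contributes at most $m_i+8/(\Delta_i^S)^2$. By (5), the second event contributes at most $3/\varepsilon^2$.

For the third event we use Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_k M_k\ge c)\le1/c$ for $c>0$. By sub-Gaussianity,

$$
M_k=\exp\Big(\varepsilon\sum_{l=1}^k(\mu_*-X_{*,l})-\tfrac{k\varepsilon^2}{2}\Big)
$$

is such a process, and on the third event it reaches $e^{m\varepsilon^2/2}$. This event thus contributes at most $\sum_{m\ge1}e^{-m\varepsilon^2/2}\le2/\varepsilon^2$.

Adding the three contributions and applying (2) completes the proof. $\square$
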